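\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\on}{\{-1,1\}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Unif}{\mathcal{U}}
\newcommand{\ORR}{\mathsf{OR}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Dim}{\mathsf{dim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Agnostic Learning of Disjunctions with Limited Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

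\maketitle

\begin{abstract}
Feldman and Kothari gave a basis of $n^{O(\log(1/\eps))}$ functions whose span $\eps$-approximates every disjunction in $\ell_1$ distance on every symmetric distribution over $\zo^n$. We determine how much symmetry such a result needs. A distribution is $k$-wise symmetric if all $k$-tuples of distinct variables have the same joint distribution. Writing $\ell=\ln(1/\eps)$, we prove that the smallest basis that works for all $k$-wise symmetric distributions has size
\[
n^{\Theta\left(\ell\,(1+n\ell/k^2)^{2/5}\right)}
\]
whenever $k\ge n^{1/4}$ and $\ell$ lies between a large constant and $n^{1/100}$. Their bound therefore holds exactly when $k=\Omega(\sqrt{n\log(1/\eps)})$. In contrast, its analogue for product distributions needs only $O(\log(1/\eps))$-wise independence. For small constant $\eps$ we also determine the logarithm of the optimal size for every $k\geq 2$, up to logarithmic factors. Its behavior changes at $k=n^{2/11}$, $n^{2/9}$ and $n^{1/2}$.

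The lower bounds come from a construction that plants a sparse product distribution inside a $k$-wise symmetric one. The same construction shows that, for arbitrary algorithms, agnostic learning of disjunctions on distributions that are both $n^{0.49}$-wise symmetric and shift-invariant is as hard as distribution-free learning, up to a polynomial change in the number of variables.
\end{abstract}

\section{Introduction}

An agnostic learner for disjunctions receives examples with arbitrary labels and must predict almost as well as the best disjunction. The main tool for this task is $\ell_1$ regression \citep{KKMS08}, which succeeds whenever every disjunction is close in $\ell_1$ distance to the span of a given set of basis functions. A basis that works for all distributions on $\zo^n$ must have size $2^{\Omega(\sqrt n)}$ \citep{KS10}, and the same lower bound holds for correlational statistical query algorithms \citep{GKK20}. The fastest published distribution-free algorithms adapt to the distribution of the examples and take time $2^{\tilde O(n^{1/3})}$ \citep{DKR25,CPS26}.

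Distributional assumptions make the problem much easier. On product distributions, polynomials of degree $O(\log(1/\eps))$ approximate every disjunction within $\eps$ \citep{BOW10}. Following the work of \citet{Wim10} on halfspaces, \citet{FK15} considered symmetric distributions, those that are unchanged by permuting the variables. They showed that degree $O(\log(1/\eps))$ suffices for the uniform distribution on each Hamming layer. Using a separate polynomial for each layer, they obtained a single basis of size $n^{O(\log(1/\eps))}$ for all symmetric distributions.

For a product distribution, and also for a single layer, the approximation error can be bounded by moments of order $O(\log(1/\eps))$. The assumption is then needed only on that many variables at a time, much as in the work of \citet{EGLNV92}. We ask whether this is also true of symmetry. Call a distribution \emph{$k$-wise symmetric} if $(x_{i_1},\ldots,x_{i_k})$ has the same distribution for all choices of distinct indices $i_1,\ldots,i_k$. This class contains the symmetric distributions, the $k$-wise independent distributions with a common bias, the uniform distributions on $k$-designs, and all their mixtures. As $k$ goes from $0$ to $n$, it moves from the setting of \citet{KS10} to that of \citet{FK15}. We are not aware of earlier bounds for the intermediate values of $k$.

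\subsection{Our Results}

\begin{definition}
Let $\Dim(n,k,\eps)$ be the least dimension of a linear space $V$ of real functions on $\zo^n$ with the following property. For every $k$-wise symmetric distribution $\D$ and every disjunction $f$, some $p\in V$ satisfies $\E_{x\sim\D}[|f(x)-p(x)|]\le\eps$.
\end{definition}

Throughout, $\ell=\ln(1/\eps)$, $\eps_0>0$ is a sufficiently small absolute constant, and $n$ is sufficiently large. Our main result determines $\Dim(n,k,\eps)$ up to a constant factor in the exponent.

\begin{theorem}\label{th:main}
For $n^{1/4}\le k\le n$ and $\exp(-n^{1/100})\le\eps\le\eps_0$,
\[
\Dim(n,k,\eps)=n^{\Theta\left(\ell\,(1+n\ell/k^2)^{2/5}\right)} .
\]
\end{theorem}

Since $\Dim$ is non-increasing in $k$, a basis of size $n^{O(\log(1/\eps))}$ exists in this range of $\eps$ if and only if $k=\Omega(\sqrt{n\log(1/\eps)})$. Already for $k=n^{0.49}$ and error $\eps_0$, every basis has size $2^{n^{\Omega(1)}}$. For constant error we can follow the tradeoff down to $k=2$.

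\begin{theorem}\label{th:curve}
Fix $\eps\le\eps_0$. For $2\le k\le\sqrt n$ we have $2^{\Omega(\Delta/\log n)}\le\Dim(n,k,\eps)\le 2^{O(\Delta\log n)}$, where
\[
\Delta=\begin{cases}
(n/k)^{1/3} & \text{if } 2\le k\le n^{2/11},\\
n^{1/2}/k^{5/4} & \text{if } n^{2/11}\le k\le n^{2/9},\\
(n/k^2)^{2/5} & \text{if } n^{2/9}\le k\le n^{1/2}.
\end{cases}
\]
\end{theorem}

The upper bounds in both theorems use the basis of \citet{FK15} with a suitable degree. Their basis is thus essentially optimal for every $k\ge2$.

For the lower bounds we need $k$-wise symmetric distributions that are far from symmetric on the low layers. Lemma~\ref{lem:plant} supplies them. It shows, for instance, that for every set $Y\subseteq[n]$ and $k\le\sqrt n/20$, some $k$-wise symmetric distribution outputs, with constant probability, a random subset of $Y$ of density $1/(10k\sqrt n)$. To prove it we let the biases of a product measure be rational functions of a complex parameter. At one point of the right half-plane this gives the distribution that we want to plant. On the imaginary axis it gives complex measures whose \emph{absolute values} are symmetric, and the Poisson integral formula relates the two. The remainder of the lower bound, given in Section~\ref{sec:lower}, fits a dual polynomial for $\ORR$ under these distributions.

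Several ingredients have antecedents. Passing to complex arguments is a familiar way to handle extremal problems about polynomials \citep{BEK99}. Pairs of distributions with equal $k$-wise marginals are the subject of bounded indistinguishability \citep{BIVW16}, where the case of two symmetric distributions has been studied in detail \citep{BMTW19}; here only one of the two is symmetric. Dual polynomials with decay appear in the work of \citet{BKT18}, and we obtain the decay that we need from fast decreasing polynomials in the sense of \citet{IT90}. The step from degree to dimension uses the pattern matrix method of \citet{She11}.

The upper bounds, proved in Section~\ref{sec:upper}, rest on a moment inequality for $k$-wise symmetric distributions that matches the planting construction. As in the algorithms of \citet{DKR25} and \citet{CPS26}, we then need to approximate $\ORR$ well only on inputs that satisfy few literals.

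\subsection{Applications}

The two theorems translate into bounds for learning.

\begin{corollary}\label{cor:learn}
In the ranges of Theorems~\ref{th:main} and~\ref{th:curve}, disjunctions are agnostically learnable with excess error $2\eps$ over $k$-wise symmetric distributions in time polynomial in the stated upper bounds. If a correlational statistical query algorithm achieves excess error $\eps$ with $q\geq 1$ queries of tolerance $\tau\le\eps$, then $q/\tau$ obeys the stated lower bounds.
\end{corollary}

These unconditional lower bounds do not cover algorithms that choose their basis after inspecting the distribution. For general algorithms we give a reduction from the distribution-free problem. It applies even if the distribution is also exactly invariant under a transitive group of permutations.

\begin{theorem}\label{th:reduction}
Fix $\gamma\in(0,1/2)$. Suppose that disjunctions are agnostically learnable in time $T(n,1/\eps)$ over the distributions on $\zo^n$ that are both $\lfloor n^{1/2-\gamma}\rfloor$-wise symmetric and invariant under cyclic shifts. Then disjunctions on $m$ variables are agnostically learnable over all distributions in time $\poly(n,T(n,O(1/\eps)))$, for some $n=(m/\eps)^{O(1/\gamma)}$.
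\end{theorem}

By the reduction of \citet{KSS94}, an $n^{O(\log(1/\eps))}$ time algorithm for these distributions would therefore PAC learn polynomial-size DNF formulas over all distributions in quasi-polynomial time. The best published bound for that problem is $2^{\tilde O(n^{1/3})}$ \citep{KS04}.

\section{Preliminaries}

We identify $x\in\zo^n$ with a subset of $[n]$ and write $|x|$ for its weight. A \emph{layer} consists of all points of one weight. For $Y\subseteq[n]$, let $\ORR_Y(x)=\bigvee_{i\in Y}x_i$ and $\chi_Y(x)=(-1)^{|x\cap Y|}$. A \emph{layered polynomial} of degree $d$ is a function that agrees on each layer with some polynomial of degree at most $d$. These functions are spanned by at most $(n+1)^{d+1}$ products of a layer indicator and a monomial, which form the basis of \citet{FK15}.

For a signed measure $\Psi$ we write $\ip{\Psi}{\phi}=\sum_x\Psi(x)\phi(x)$. Inequalities between measures are pointwise. We write $\Psi\equiv_k\Psi'$ if $\ip\Psi p=\ip{\Psi'}p$ for all polynomials $p$ of degree at most $k$. A distribution $\D$ is $k$-wise symmetric if and only if $\D\equiv_k\Sigma$ for some symmetric distribution $\Sigma$. Mixtures of $k$-wise symmetric distributions are $k$-wise symmetric.

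\begin{fact}[\citealp{BCWZ99}]\label{fact:or}
For $2^{-R}\le\delta\le1/3$, the least degree of a univariate polynomial that is within $\delta$ of $\mathbf 1[u\ge1]$ at every $u\in\{0,\ldots,R\}$ is $\Theta(\sqrt{R\ln(1/\delta)})$.
\end{fact}

The upper bound extends to $\delta<2^{-R}$ by exact interpolation. By linear programming duality, the lower bound gives an absolute constant $c_0>0$ such that for $2\le L\le R/2$ there is $\psi_0:\{0,\ldots,R\}\to\R$ with
\begin{equation}\label{eq:dual}
\sum_u|\psi_0(u)|=1,\qquad \psi_0(0)\le-e^{-L},\qquad \sum_u\psi_0(u)q(u)=0\ \text{ whenever }\deg q\le c_0\sqrt{RL}.
\end{equation}

\begin{fact}\label{fact:cheb}
For $\lambda,S>0$ there is a polynomial $T$ of degree $r=\lceil\sqrt{S/\lambda}\,\rceil$ with $T(0)=1$, $|T|\le1$ on $[0,\lambda]$, and $|T|\le1/3$ on $[\lambda,\lambda+S]$.
\end{fact}
\begin{proof}
Take $T(v)=C_r(1+2(\lambda-v)/S)/C_r(1+2\lambda/S)$, where $C_r$ is the Chebyshev polynomial. The denominator is at least $1+2r^2\lambda/S\ge3$.
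\end{proof}

\begin{fact}\label{fact:bin}
Let $X$ be binomial with success probability at most $1/2$ and integer mean $a$. Then $\pr[X=a-j]=\Omega(1/\sqrt{a+1})$ for all integers $0\le j\le\sqrt a$.
\end{fact}
\begin{proof}
The mode is $a$, so the case $j=0$ follows from Chebyshev's inequality. If there are $m\ge2a$ trials, the ratio $\pr[X=a-j]/\pr[X=a]$ equals $\prod_{i=0}^{j-1}\frac{1-i/a}{1+(i+1)/(m-a)}\ge\frac1{2e}$.
\end{proof}

\subsection{Agnostic Learning}

Given a distribution on examples $(x,y)\in\zo^n\times\zo$, the error of $h:\zo^n\to[0,1]$ is $\E[|h(x)-y|]$. Let $\mathrm{opt}$ be the least error of a disjunction. An algorithm agnostically learns disjunctions over a family of distributions with \emph{excess error} $\eps$ if, whenever the marginal of $x$ belongs to the family, it outputs a hypothesis of error at most $\mathrm{opt}+\eps$ with probability at least $2/3$. The algorithm is not told the marginal. A \emph{correlational statistical query} algorithm sees no examples. Instead it submits functions $\phi:\zo^n\to[-1,1]$ and receives $\E[(2y-1)\phi(x)]$ up to an additive tolerance $\tau$.

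\begin{theorem}[\citealp{KKMS08}]\label{th:regression}
Suppose that, under the marginal of $x$, every disjunction is within $\ell_1$ distance $\eps$ of the span of $K$ given polynomial-time computable functions. Then $\ell_1$ regression achieves excess error $2\eps$ in time $\poly(n,K,1/\eps)$.
\end{theorem}

\section{$\ell_1$ Approximation on $k$-Wise Symmetric Distributions}

We first construct the hard distributions. We then prove the lower bounds of Theorems~\ref{th:main} and~\ref{th:curve}, and finally the matching upper bounds.

\subsection{Planting a Product Distribution}

Call a distribution $\B$ \emph{$M$-plantable} if some $k$-wise symmetric distribution $\D$ satisfies $\D\ge\B/M$. To establish this property, it suffices to find a symmetric distribution $\Sigma$ and a real signed measure $\nu\equiv_k\B$ with $|\nu|\le M\Sigma$. Indeed,
\begin{equation}\label{eq:mend}
\D=\frac{\B+(M\Sigma-\nu)}{M}
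\end{equation}
is then a distribution with $\D\ge\B/M$ and $\D\equiv_k\Sigma$.

For example, take $\Sigma$ uniform and $\nu=2^{-n}\sum_{|S|\le k}\ip{\B}{\chi_S}\chi_S$, in the spirit of \citet{AGM03}. This shows that \emph{every distribution is $(n+1)^k$-plantable}. Sparse product distributions can be planted with much larger weight.

\begin{lemma}\label{lem:plant}
Let $Y\subseteq[n]$, $0<\eta\le1/10$ and $\rho_0,\rho_1\in[0,\eta^2/2]$. Let $\B$ be the product distribution with $\E[x_j]=\rho_1$ for $j\in Y$ and $\E[x_j]=\rho_0$ for $j\notin Y$. Then $\B$ is $M$-plantable, by a distribution of the form~\eqref{eq:mend}, for every
\[
M\ge\exp\left(9k\eta+\frac{6|Y|(\rho_1-\rho_0)^2}{\eta^2}\right).
\]
\end{lemma}

\begin{proof}
We work with the odds $r_i=\rho_i/(1-\rho_i)\le\eta^2$. Let $a=\sqrt{\eta^2+r_0}\in[\eta,2\eta]$. The function $F(\alpha)=(\eta+a)^2\frac{\alpha-\eta}{\alpha+\eta}$ satisfies $F(\eta)=0$, $F(a)=r_0$, $F(2\eta)\ge\eta^2$, and $F'\ge8\eta/9$ on $[\eta,2\eta]$. Hence $F(b)=r_1$ for some $b\in[\eta,2\eta]$, and
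\begin{equation}\label{eq:ab}
|b-a|\le\frac{9|r_1-r_0|}{8\eta}\le\frac{1.2\,|\rho_1-\rho_0|}{\eta}.
\end{equation}
Define rational functions of a complex variable $\zeta$ by
\[
o_0(\zeta)=a^2-\zeta^2,\qquad o_1(\zeta)=(\zeta+a)^2\,\frac{b-\zeta}{b+\zeta},\qquad p_i=\frac{o_i}{1+o_i}.
\]
Let $P_\zeta$ be the complex product measure in which a coordinate gives mass $p_i(\zeta)$ to $1$ and $1-p_i(\zeta)$ to $0$, with $i=1$ for coordinates in $Y$ and $i=0$ for the others. Since $o_i(\eta)=r_i$, we have $P_\eta=\B$.

We first locate the poles. In the closed right half-plane, $p_0$ has only the simple pole $\zeta_0=\sqrt{1+a^2}$. Further, $p_1=(\zeta+a)^2(\zeta-b)/H(\zeta)$, where $H(\zeta)=(\zeta+a)^2(\zeta-b)-(\zeta+b)$ is a monic cubic. As $a,b\le1/5$, we have $H(-1/2)>0$, $H(0)<0$ and $H(1/2)<0$. So $H$ has two negative roots and one root $\zeta_1>1/2$. To cancel the poles, let
\[
\beta(\zeta)=\left(\frac{\zeta_0-\zeta}{\zeta_0+\zeta}\cdot\frac{\zeta_1-\zeta}{\zeta_1+\zeta}\right)^k .
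\]
Then $|\beta|=1$ on the imaginary axis and $\beta(\eta)\ge\big(\frac{1-2\eta}{1+2\eta}\big)^{2k}\ge e^{-9k\eta}$.

For $|S|\le k$, the function
\[
\beta(\zeta)\Big\langle P_\zeta,\prod_{j\in S}x_j\Big\rangle=\beta(\zeta)\,p_1(\zeta)^{|S\cap Y|}\,p_0(\zeta)^{|S\setminus Y|}
\]
is analytic and bounded on the closed right half-plane. By the Poisson formula, its value at $\eta$ is the expectation of its value at $\mathrm it$, where $t\in\R$ has density $\eta/(\pi(\eta^2+t^2))$. Therefore
\[
\nu=\frac{1}{\beta(\eta)}\,\mathrm{Re}\,\E_t\big[\beta(\mathrm it)P_{\mathrm it}\big]
\]
satisfies $\nu\equiv_k\B$.

It remains to bound $|\nu|$. Fix $\zeta=\mathrm it$ and let $R=a^2+t^2$. Then $o_0=R$ and $|o_1|=R$. Moreover $o_1-o_0=2\zeta(\zeta+a)(b-a)/(b+\zeta)$, so $|o_1-R|^2\le4R(b-a)^2$. Using $(b-a)^2\le1/100$, we obtain
\[
|1+o_1|^2=(1+R)^2-\frac{|o_1-R|^2}{R}\ge(1+R)^2\big(1-4(b-a)^2\big)\ge(1+R)^2e^{-8(b-a)^2}.
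\]
Let $\Pi_t(x)=R^{|x|}/(1+R)^n$, which is the distribution of $n$ i.i.d.\ bits. Then
\begin{equation}\label{eq:modulus}
|P_{\mathrm it}(x)|=\frac{R^{|x|}}{|1+o_1|^{|Y|}(1+R)^{n-|Y|}}\le e^{4|Y|(b-a)^2}\,\Pi_t(x).
\end{equation}
Together with~\eqref{eq:ab} and the bound on $\beta(\eta)$, this gives $|\nu|\le M\Sigma$ for the symmetric distribution $\Sigma=\E_t[\Pi_t]$.
\end{proof}

\subsection{Lower Bound on $\ell_1$ Approximation by an Arbitrary Basis}\label{sec:lower}

We use the following dual certificate. A \emph{$\delta$-witness} is a random set $Y\subseteq[n]$ together with, for each value of $Y$, a $k$-wise symmetric distribution $\D_Y$ and a signed measure $\Psi_Y$ of total mass zero, such that
\[
|\Psi_Y|\le\D_Y,\qquad \ip{\Psi_Y}{\ORR_Y}\ge4\eps,\qquad \E_Y\big[|\ip{\Psi_Y}{\phi}|\big]\le\delta\|\phi\|_\infty\ \text{ for all }\phi:\zo^n\to\R .
\]

\begin{lemma}\label{lem:witness}
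If a $\delta$-witness exists, then $\Dim(n,k,\eps)\ge\eps/\sqrt{2\delta}$.
\end{lemma}

\begin{proof}
Let $V$ be a space of dimension $K=\Dim(n,k,\eps)$ as in the definition, and let $\bar\D=\E_Y[\D_Y]$. We restrict all functions to the support of $\bar\D$. The distribution $(\D_Y+\bar\D)/2$ is $k$-wise symmetric, so some $p_Y\in V$ is within $2\eps$ of $\ORR_Y$ under both $\D_Y$ and $\bar\D$. In particular $\E_{\bar\D}[|p_Y|]\le2$.

By Auerbach's lemma, $V$ has a basis $\{\phi_i\}$ with $\E_{\bar\D}[|\phi_i|]=1$ in which every coefficient of every $p\in V$ has absolute value at most $\E_{\bar\D}[|p|]$. Let $G=\{x:\sum_i|\phi_i(x)|\le K/\eps\}$. By Markov's inequality, the complement of $G$ has mass at most $\eps$ under $\bar\D$. Discarding this complement and then replacing $\ORR_Y$ by $p_Y$, we get
\[
4\eps\le\E_Y[\ip{\Psi_Y}{\ORR_Y}]\le\eps+2\eps+2\sum_i\E_Y\big[|\ip{\Psi_Y}{\phi_i\mathbf 1_G}|\big]\le3\eps+\frac{2K^2\delta}{\eps}.\qedhere
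\]
\end{proof}

In the next lemma, $s$ is the length of the hard disjunctions, and the witness is supported on inputs that satisfy at most $U$ of their literals.

\begin{lemma}\label{lem:lower}
There is an absolute constant $c_1\in(0,1/5]$ for which the following holds. Let $\eps\le\eps_0$ and $L=\ell/20$, and assume that $L\le k/10$. Let $s,U$ and $m\ge2$ be integers, put $\sigma=\sqrt s/k$, and assume that
\begin{equation}\label{eq:conditions}
Um\le s\le n/4,\qquad \sigma^2L\ge4,\qquad 2L\le U\le\frac{nL^{3/2}}{3\sigma k^2}.
\end{equation}
Assume also that one of the following holds:
\begin{enumerate}
\item[(a)] $U\le c_1\sigma^4L^3$ and $(U/\sigma)^{2/3}\le k/10$;
\item[(b)] $\sigma\ge\ln^2n\cdot\min\{U^{1/4},k^{1/2}\}$.
\end{enumerate}
Then there is a $\delta$-witness with $\delta=m^{-d/2}$, where $d=c_0\sqrt{UL}/2$.
\end{lemma}

\begin{proof}
Let $Y$ be a uniformly random set of size $s$. Define the non-decreasing function
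\[
g(u)=15(u/\sigma)^{2/3}\ \text{ in case (a)},\qquad g(u)=20\ln n\cdot\min\{(u/\sigma)^{2/3},k\}\ \text{ in case (b)}.
\]

\paragraph{The distribution.}
For $u\in\{0,\ldots,U\}$, let $\B_u$ be the product distribution with bias $\rho_1=u/s$ on $Y$ and bias $\rho_0=(2U-u)/(n-s)$ elsewhere. Both biases are at most $1/2$. We claim that $\B_u$ is $e^{15L+g(u)}$-plantable.

Let $h=\max\{L,(u/\sigma)^{2/3}\}$. Suppose first that $h\le k/10$, and set $\eta=h/k$. By~\eqref{eq:conditions},
\[
s\rho_1\le\sigma h^{3/2},\qquad s\rho_0\le\frac{3Us}n\le\sigma L^{3/2}\le\sigma h^{3/2},\qquad \sigma h^{3/2}\le\frac{\sigma^2h^2}2=\frac{s\eta^2}2 .
\]
So Lemma~\ref{lem:plant} applies, and its exponent is at most $9h+6\sigma^2h^3/(\sigma^2h^2)=15h\le15L+g(u)$. If instead $h>k/10$, then we are in case (b) and $g(u)\ge2k\ln n$. The claim then holds because every distribution is $(n+1)^k$-plantable.

Let $\D_Y$ be the mixture of the resulting $k$-wise symmetric distributions, with weights proportional to $(u+1)^{-2}$. Let $\Unif_{Y,w,u}$ be the uniform distribution on $\{x:|x|=w,\ |x\cap Y|=u\}$, and let $W$ be the set of integers in $[2U-\sqrt U,2U]$. Under $\B_u$, the counts $|x\cap Y|$ and $|x\setminus Y|$ are independent binomials with means $u$ and $2U-u\in[U,2U]$. By Fact~\ref{fact:bin}, for each $w\in W$ they take the values $u$ and $w-u$ with probability $\Omega(1/((u+1)|W|))$. Hence, for an absolute constant $c_2\in(0,1)$,
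\begin{equation}\label{eq:dominate}
\D_Y\ge c_2e^{-15L}\sum_{u=0}^U\frac{e^{-g(u)}}{(u+1)^3}\E_{w\in W}[\Unif_{Y,w,u}].
\end{equation}

\paragraph{A fast decreasing polynomial.}
For each $j\ge0$ with $4^j\le U$, let $T_j$ be given by Fact~\ref{fact:cheb} with $\lambda=4^j$ and $S=U$. Its degree is at most $2\sqrt U/2^j$. Let
\[
Q=\prod_jT_j^{\lceil g(4^{j+1})\rceil+4}.
\]
Then $Q(0)=1$. For an integer $u\le U$ with $4^j\le u<4^{j+1}$,
\begin{equation}\label{eq:decay}
|Q(u)|\le3^{-4(j+1)-g(4^{j+1})}\le\frac{e^{-g(u)}}{(u+1)^3}.
\end{equation}
The degree of $Q$ is at most $2\sqrt U(\Gamma+10)$, where $\Gamma=\sum_j2^{-j}g(4^{j+1})$.

In case (a) the terms of $\Gamma$ grow geometrically, so $\Gamma=O(U^{1/6}\sigma^{-2/3})=O(c_1^{1/6}\sqrt L)$. In case (b) they grow geometrically until $4^{j+1}$ reaches $\sigma k^{3/2}$, and decay geometrically afterwards. Thus
\[
\Gamma=O\big(\ln n\cdot\min\{U^{1/6}\sigma^{-2/3},\ k^{1/4}\sigma^{-1/2}\}\big)=O(1).
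\]
In both cases $\deg Q\le d$, provided that $c_1$ and $\eps_0$ are small enough.

\paragraph{The signed measure.}
Take $\psi_0$ from~\eqref{eq:dual} with $R=U$, and set
\[
\psi=c_2e^{-15L}\,Q\,\psi_0,\qquad \Psi_Y=\sum_{u=0}^U\psi(u)\E_{w\in W}[\Unif_{Y,w,u}].
\]
Then $\sum_u|\psi(u)|\le1$, and $\psi$ is orthogonal to all polynomials of degree at most $d$. In particular $\Psi_Y$ has total mass zero. By~\eqref{eq:dominate} and~\eqref{eq:decay} we have $|\Psi_Y|\le\D_Y$. Also
\[
\ip{\Psi_Y}{\ORR_Y}=-\psi(0)\ge c_2e^{-16L}\ge4e^{-20L}=4\eps .
\]

\paragraph{Correlation with a fixed function.}
Fix $\phi$ with $\|\phi\|_\infty\le1$ and fix $w\in W$. It suffices to show that
\begin{equation}\label{eq:corr}
\E_Y\Big[\Big|\sum_u\psi(u)\ip{\Unif_{Y,w,u}}{\phi}\Big|\Big]\le m^{-d/2}.
\end{equation}
We generate $Y$ from a randomly placed pattern matrix. Choose, uniformly at random and disjointly, a set $X_0$ of $w-U$ coordinates, a set $Y_0$ of $s-Um$ coordinates, and $2Um$ coordinates labelled by $[U]\times[m]\times\on$. This uses at most $2s+U\le n$ coordinates. Choose $b\in\on^{U\times m}$ uniformly and let $Y=Y_0\cup\{(i,j,b_{ij}):i\in[U],j\in[m]\}$.

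For $a\in[m]^U$ and $e\in\on^U$, let $x(a,e)=X_0\cup\{(i,a_i,e_i):i\in[U]\}$. For $z\in\on^U$ with $u$ positive entries, let $\tilde\psi(z)=\psi(u)/\binom Uu$. Consider the random variable
\[
Z=\E_a\Big[\sum_z\tilde\psi(z)\,\phi\big(x(a,(z_ib_{i,a_i})_{i\in[U]})\big)\Big],
\]
where $a$ is uniform. If $z$ has $u$ positive entries, the corresponding point has weight $w$ and meets $Y$ in $u$ coordinates. The construction is invariant under permutations of $[n]$, so conditioned on $Y$ this point has distribution $\Unif_{Y,w,u}$. Thus the sum in~\eqref{eq:corr} equals $\E[Z\mid Y]$, and it is enough to prove that $\E[Z^2]\le m^{-d}$.

Fix the placement of the coordinates and expand $\phi(x(a,e))=\sum_{S\subseteq[U]}\hat\phi_a(S)\prod_{i\in S}e_i$. Then
\[
Z=\sum_S\kappa_S\,\E_a\Big[\hat\phi_a(S)\prod_{i\in S}b_{i,a_i}\Big],\qquad\text{where }\ \kappa_S=\sum_z\tilde\psi(z)\prod_{i\in S}z_i .
\]
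We have $|\kappa_S|\le1$. The average of $\prod_{i\in S}z_i$ over the strings with $u$ positive entries is a polynomial in $u$ of degree at most $|S|$, so $\kappa_S=0$ when $|S|\le d$. Terms with different $S$ are orthogonal as functions of $b$. With $a'$ an independent copy of $a$, we obtain
\[
\E_b[Z^2]=\sum_{|S|>d}\kappa_S^2\E_{a,a'}\big[\hat\phi_a(S)\hat\phi_{a'}(S)\mathbf 1[a_S=a'_S]\big]\le\sum_{|S|>d}m^{-|S|}\E_a[\hat\phi_a(S)^2]\le m^{-d}.
\]
The first inequality uses $2\alpha\alpha'\le\alpha^2+\alpha'^2$, and the second uses Parseval's identity.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $L=\ell/20$ and $A=nL/k^2$, so that $L\le n^{0.01}$ and $A\le L\sqrt n$. Let $A_0$ be a large absolute constant.

If $A<A_0$, we need only the standard bound $n^{\Omega(\ell)}$ for the uniform distribution. Let $Y$ be a random set of size $s=\lfloor\log_2(1/(4\eps))\rfloor$, let $\D_Y$ be uniform, and let $\Psi_Y=-2^{-n}\chi_Y$. Then $\ip{\Psi_Y}{\ORR_Y}=2^{-s}\ge4\eps$. By Parseval's identity this is a witness with $\delta=\binom ns^{-1/2}=n^{-\Omega(\ell)}$.

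If $A\ge A_0$, take
\[
s=\lceil nA^{-3/5}\rceil,\qquad U=\lfloor c_1LA^{4/5}\rfloor,\qquad m=\lfloor s/U\rfloor .
\]
Then $\sigma^2L=sA/n\in[A^{2/5},2A^{2/5}]$ and $m\ge\lfloor nA^{-7/5}/L\rfloor\ge n^{1/4}$. The upper limit on $U$ in~\eqref{eq:conditions} equals $AL/(3\sqrt{\sigma^2L})\ge LA^{4/5}/5$. The other inequalities in~\eqref{eq:conditions} hold because $A_0$ is large. Condition (a) holds because $\sigma^4L^3\ge LA^{4/5}$ and $(U/\sigma)^{2/3}\le LA^{2/5}\le n^{0.22}\le k/10$. So Lemma~\ref{lem:lower} gives a witness with $\delta=n^{-\Omega(LA^{2/5})}$.

In both cases Lemma~\ref{lem:witness} completes the proof, since the factor $\eps=e^{-\ell}$ is absorbed when $n$ is large.
\end{proof}

For Theorem~\ref{th:curve}, define $\sigma_0\ge1$ by $\Delta^2=n/(\sigma_0k^2)$. Direct substitution gives the following relations, which we use for both bounds.
\begin{equation}\label{eq:table}
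\begin{array}{l|l|l}
\text{range of }k&\sigma_0&\text{relations}\\ \hline
2\le k\le n^{2/11}&(n/k^4)^{1/3}&\Delta=\sigma_0k,\quad \sigma_0^2\ge k\\
n^{2/11}\le k\le n^{2/9}&k^{1/2}&\Delta\le\sigma_0k,\quad \sigma_0^2=k\le\Delta\\
n^{2/9}\le k\le n^{1/2}&(n/k^2)^{1/5}&\Delta\le\sigma_0k,\quad \sigma_0^2=\Delta\le k
\end{array}
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:curve}]
Theorem~\ref{th:main} covers $k\ge n^{1/4}$, so let $k<n^{1/4}$. Then $\Delta\ge n^{1/5}$ and $\sigma_0^2k^2\le n^{0.7}$. We may also assume that $k\ge10L$, where $L=\ell/20$ is now a constant: a witness for a larger $k$ is a witness for a smaller one, and raising $k$ to a constant changes $\Delta$ by a constant factor. Take
\[
s=\lceil\sigma_0^2k^2\ln^4n\rceil,\qquad U=\Big\lfloor\frac{\Delta^2}{6\ln^2n}\Big\rfloor,\qquad m=2 .
\]
Then $\sigma_0\ln^2n\le\sigma\le2\sigma_0\ln^2n$. We have $2U\le\Delta^2\le\sigma_0^2k^2\le s\le n/4$ and $2L\le U\le n/(3\sigma k^2)$, so~\eqref{eq:conditions} holds. By~\eqref{eq:table}, $\sigma_0\ge\min\{\Delta^{1/2},k^{1/2}\}$, which gives condition (b). Lemma~\ref{lem:lower} yields a witness with $\delta=2^{-\Omega(\Delta/\log n)}$, and we apply Lemma~\ref{lem:witness}.
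\end{proof}

\subsection{Upper Bound}\label{sec:upper}

Fix a $k$-wise symmetric distribution $\D$ and a non-constant disjunction $f$ with $s^+$ positive and $s^-$ negative literals. Put $s=s^++s^-$ and $\sigma=\sqrt s/k$. Let $N(x)$ be the number of literals satisfied by $x$. Its average over the layer of $x$ is
\[
\mu(x)=\frac{s^+|x|+s^-(n-|x|)}n\in[0,s].
\]
Both $N$ and $\mu$ are polynomials of degree at most one. In the previous section, a deviation of order $\sigma t^{3/2}$ between them was planted with weight $e^{-O(t)}$. The next lemma shows that this is the largest possible order on layers where $\mu$ is small.

\begin{lemma}\label{lem:moment}
For an integer $1\le t\le k/2$, let $\lambda_t=t+9\sigma^2t^2$. Then
\[
\E_\D\left[\left(\frac{(N-\mu)^2}{\mu+\lambda_t}\right)^t\right]\le(16t)^t .
\]
\end{lemma}

\begin{proof}
First let $x$ be uniform on one layer. Then $N$ is a sum of two hypergeometric variables, one for each kind of literal. By comparison with sampling with replacement \citep[Theorem~4]{Hoe63}, a hypergeometric variable $X$ satisfies $\E[e^{\xi(X-\E X)}]\le e^{\xi^2\E X}$ for $|\xi|\le1$. The Cauchy--Schwarz inequality then gives $\E[e^{\xi(N-\mu)}]\le e^{2\mu\xi^2}$ for $|\xi|\le1/2$. Take $\xi=\frac12\sqrt{t/(\mu+t)}$ and use $y^{2t}\le(2t/(e\xi))^{2t}(e^{\xi y}+e^{-\xi y})$ to obtain
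\begin{equation}\label{eq:layer}
\E[(N-\mu)^{2t}]\le\left(\frac{16t(\mu+t)}{e^2}\right)^t\cdot2e^{t/2}\le\big(8t(\mu+\lambda_t)\big)^t .
\end{equation}

To transfer this bound to $\D$, we replace $1/(\mu+\lambda_t)$ by a polynomial. Let $T$ be given by Fact~\ref{fact:cheb} with $\lambda=\lambda_t$ and $S=s$. Its degree is $r\le\lceil k/(3t)\rceil$. The polynomial $G(v)=(1-T(v+\lambda_t))/(v+\lambda_t)$ has degree $r-1$ and satisfies $2/3\le(v+\lambda_t)G(v)\le4/3$ on $[0,s]$.

Since $\lceil y/3\rceil+1\le y$ for all $y\ge2$, the polynomial $(G(\mu)(N-\mu)^2)^t$ has degree at most $t(r+1)\le k$. Its expectation under $\D$ therefore equals its expectation under a symmetric distribution, which is at most $(4/3)^t(8t)^t$ by~\eqref{eq:layer}. The function in the statement is at most $(3/2)^t$ times this polynomial.
\end{proof}

We now fix a threshold for $\mu$. Take $t=\lceil\ell\rceil$ in the setting of Theorem~\ref{th:main}, and $t=1$ in the setting of Theorem~\ref{th:curve}, where constants may depend on $\eps$. Let $X=16t(2/\eps)^{1/t}$ and $\theta=X+\sqrt{X\lambda_t}$. In both settings,
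\[
\theta=O(\ell+\sigma\ell^{3/2}).
\]
If $\mu>\theta$ and $N=0$, then $(N-\mu)^2\ge X(\mu+\lambda_t)$. By Lemma~\ref{lem:moment} and Markov's inequality,
\begin{equation}\label{eq:heavy}
\pr_\D[\mu>\theta\text{ and }f=0]\le\eps/2 .
\end{equation}

\begin{lemma}\label{lem:upper}
In either setting, $f$ is within $\ell_1$ distance $\eps$ on $\D$ of a layered polynomial of each of the following degrees:
\begin{enumerate}
\item[(i)] $O\big(\sqrt{\ell\cdot\min\{s,\ \theta n/s\}}\big)$;
\item[(ii)] $d=\lceil C(\ell+\sigma^2\ell^2)\rceil$ for a large constant $C$, provided that $d\le k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the constant $1$ on the layers with $\mu>\theta$, which contributes error at most $\eps/2$ by~\eqref{eq:heavy}. On the other layers we use $q(N)$ for a univariate polynomial $q$.

For (i), we claim that $\mu\le\theta$ implies $N\le4\theta n/s$. Complementing all variables if necessary, assume that $s^+\ge s/2$. Then $|x|\le2\theta n/s$. If $\theta\ge s/4$, the claim follows from $N\le n$. Otherwise $|x|\le n/2$, so $s^-\le2\mu\le2\theta$ and $N\le|x|+s^-\le4\theta n/s$. Since also $N\le s$, Fact~\ref{fact:or} gives a polynomial $q$ of the stated degree with pointwise error at most $\eps/2$ on these layers.

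For (ii), Fact~\ref{fact:or} gives a polynomial $q$ of degree at most $d$ with error at most $\eps/4$ on $\{0,\ldots,R\}$, for an integer $R=\Omega(d^2/\ell)$. For large $C$ we have $R\ge d$. To bound $q$ beyond $R$, interpolate $1-q$ at the points $0,h,\ldots,dh$, where $h=\lfloor R/d\rfloor\ge R/(2d)$. For $u>R$ this gives
\[
|1-q(u)|\le2\sum_{j=0}^d\frac{u^d}{h^d\,j!\,(d-j)!}\le2\left(\frac{4eu}R\right)^d\le2\left(\frac{11u}R\right)^{2d}.
\]
By Lemma~\ref{lem:moment} with $t=d$ and the triangle inequality,
\[
\E_\D\big[N^{2d}\,\mathbf 1[\mu\le\theta]\big]^{1/(2d)}\le\theta+\sqrt{16d(\theta+\lambda_d)}=O(d+\sigma d^{3/2})=O\left(\frac{d^2}{\ell\sqrt C}\right).
\]
The implied constants do not depend on $C$, so for large $C$ this is at most $R/22$. The layers with $\mu\le\theta$ therefore contribute error at most $\eps/4+2\cdot4^{-d}\le\eps/2$.
\end{proof}

Layered polynomials of degree $d$ form a space of dimension at most $(n+1)^{d+1}$. It remains to choose the better of the two degrees for each value of $s$.

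\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $A=n\ell/k^2$ and $v=\sigma^2\ell$, so that $n/s=A/v$. If $v\le(1+A)^{2/5}$, use (ii). The degree is $O(\ell(1+A)^{2/5})=O(n^{0.22})$, which is at most $k/2$ as required. Otherwise $v>1$ and $\theta=O(\ell\sqrt v)$, and (i) gives degree $O(\ell A^{1/2}v^{-1/4})=O(\ell(1+A)^{2/5})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:curve}]
Here $\theta=O(1+\sigma)$. Let $c>0$ be a small constant. If $\sigma\ge c\sigma_0$, then $\theta n/s=O(n/(\sigma_0k^2))=O(\Delta^2)$, and (i) gives degree $O(\Delta)$.

Suppose that $\sigma<c\sigma_0$. In the first range of~\eqref{eq:table}, (i) gives degree $O(\sqrt s)=O(\sigma_0k)=O(\Delta)$. In the other two ranges $\sigma^2\le c^2\min\{k,\Delta\}$. The degree in (ii) is then $O(\Delta)$, and it is at most $k/2$ when $c$ is small enough.
\end{proof}

\section{Agnostic Learning of Disjunctions}

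We first derive the bounds for regression and for correlational queries. The use of dual polynomials as labels follows \citet{GKK20}.

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
The upper bounds follow by applying Theorem~\ref{th:regression} to the basis of layered polynomials.

For the lower bounds, take the $\delta$-witness constructed in Section~\ref{sec:lower}. Draw $x$ from $\D_Y$ and choose the label $y$ so that $\E[2y-1\mid x]=\Psi_Y(x)/\D_Y(x)$. A query $\phi$ has value $\ip{\Psi_Y}\phi$, and a hypothesis $h$ has error $1/2-\ip{\Psi_Y}h$. A successful hypothesis therefore satisfies $\ip{\Psi_Y}h\ge3\eps\ge\tau$.

Let the oracle answer $0$ whenever this is legal, and consider the run in which all answers are $0$. This run does not depend on $Y$. The algorithm can succeed only if one of the $q$ queries of this run, or its output, has value at least $\tau$ in absolute value. By Markov's inequality this has probability at most $(q+1)\delta/\tau$. Hence $q/\tau\ge1/(3\delta)$.
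\end{proof}

The reduction has two steps. We encode each example as a randomly shifted periodic set, and then plant a sparse random subset of that set.

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
By adding a variable for each negated literal, we may assume that the goal is to compete with monotone disjunctions $\ORR_S$ on examples $(z,y)\in\zo^m\times\zo$.

\paragraph{The encoding.}
Choose $r=O(\log(m/\eps))$ with $m^28^{-r}\le\eps/8$, and sets $I_1,\ldots,I_m\subseteq\{0,\ldots,r-1\}$ with $|I_j\setminus I_i|\ge r/8$ for all $i\ne j$. Random sets have this property with high probability. Let $q=2^{32}$ and $n_0=q^r$. Let $A_i\subseteq\Z_{n_0}$ consist of the numbers whose base-$q$ digits vanish outside $I_i$, and let $A_i'$ consist of those whose digits vanish on $I_i$.

Then $A_i+A_i'=\Z_{n_0}$. For $i\ne j$, every element of $A_i+A_j'$ has the form $\sum_ec_eq^e$ with $0\le c_e<2q$ and with $c_e=0$ on $I_j\setminus I_i$. Hence $|A_i+A_j'|\le(2q)^{7r/8}\le8^{-r}n_0$.

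Let $n$ be the least multiple of $n_0$ with $n^\gamma\ge20n_0\ln(8/\eps)$, and index the new variables by $\Z_n$. Put
\[
k=\lfloor n^{1/2-\gamma}\rfloor,\qquad\eta=\frac1{10k},\qquad\rho=\frac{\eta}{\sqrt n}.
\]
Given $z$, draw a uniform $\xi\in\Z_{n_0}$. Let $Y=Y(z,\xi)$ be the set of indices whose residue modulo $n_0$ lies in $\bigcup_{i:z_i=1}(\xi-A_i)$. Let $\B_Y$ be the product distribution with bias $\rho$ on $Y$ and bias $0$ elsewhere. For $h:\zo^n\to[0,1]$, define $\bar h(z)=\E_\xi\E_{x\sim\B_Y}[h(x)]$.

For $S\subseteq[m]$, let $f_S$ be the disjunction of the variables whose residue lies in $\bigcup_{j\in S}A_j'$. We claim that
\begin{equation}\label{eq:encode}
|\bar f_S(z)-\ORR_S(z)|\le\eps/8\qquad\text{for every }z.
\end{equation}
If $\ORR_S(z)=0$, then $f_S(x)=1$ requires $\xi\in A_i+A_j'$ for some $i\ne j$. This has probability at most $m^28^{-r}\le\eps/8$. If $\ORR_S(z)=1$, then for every $\xi$ the set $Y$ contains an entire residue class of variables of $f_S$. Since $\rho n\ge n^\gamma/10$, we have $f_S(x)=0$ with probability at most $e^{-\rho n/n_0}\le\eps/8$.

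\paragraph{The new examples.}
Apply Lemma~\ref{lem:plant} with $\rho_0=0$ and $\rho_1=\rho$. Its hypothesis $\rho\le\eta^2/2$ holds because $\sqrt n\ge20k$. Its exponent is at most $0.9+6$, so we can use $M=e^7$ for every $Y$. Let $\nu_Y$ and $\Sigma$ be the measures from its proof. Given $(z,y)$, draw $\xi$ and do the following.
\begin{itemize}
\item With probability $1/M$, output $x\sim\B_Y$ with label $y$.
\item Otherwise, output $x\sim(M\Sigma-\nu_Y)/(M-1)$ with a uniformly random label.
\end{itemize}
The marginal of $x$ is a mixture of distributions of the form~\eqref{eq:mend}, so it is $k$-wise symmetric. The construction in Lemma~\ref{lem:plant} commutes with permutations of the variables, and a cyclic shift takes $Y(z,\xi)$ to $Y(z,\xi+1)$. So the marginal is also shift-invariant.

The second branch can be sampled by rejection. In the notation of Lemma~\ref{lem:plant}, draw $t$, draw $x\sim\Pi_t$, and accept with probability
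\[
\frac12\left(1-\frac{\mathrm{Re}\big(\beta(\mathrm it)P_{\mathrm it}(x)\big)}{M\beta(\eta)\Pi_t(x)}\right).
\]
This number lies in $[0,1]$ by~\eqref{eq:modulus}, and its mean is $(1-1/M)/2$. All quantities are explicit, and $\poly(n,\log T)$ bits of precision make the statistical error on $T$ examples negligible.

\paragraph{The hypothesis.}
Labels are Boolean, so error is an affine function of the hypothesis. The error of any $h$ on the new examples is therefore
\[
\frac1M\E[|\bar h(z)-y|]+\frac12\left(1-\frac1M\right).
\]
Run the assumed learner with excess error $\eps/(4M)$. By~\eqref{eq:encode}, with probability at least $2/3-o(1)$ its output $h$ satisfies $\E[|\bar h(z)-y|]\le\mathrm{opt}+3\eps/8$.

Finally, a sample from $\B_Y$ is the intersection of $Y(z,\xi)$ with a random set $J$ of density $\rho$, and the pair $(\xi,J)$ is independent of $z$. Fix $O(1/\eps^2)$ independent pairs and output the average of the functions $z\mapsto h(Y(z,\xi)\cap J)$. By Hoeffding's inequality, with probability $0.99$ its error is within $\eps/4$ of the error of $\bar h$. Repeating the procedure a constant number of times and selecting the best hypothesis on fresh examples gives excess error $\eps$ with probability at least $2/3$.
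\end{proof}

\end{document}
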